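\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Playing Markov Games Without Observing Payoffs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who never sees a payoff can still force a draw in a symmetric zero-sum game by imitating the opponent.
\citet{ablin} carried this result of \citet{fkt} from matrix games to Markov games.
Their central theorem turns a game that is symmetric at the level of policies into one that is symmetric in every state, by an induction that removes one time step at a time.
We replace the induction with one identity: once the payoffs are shaped by the value of uniformly random play, each stage matrix is a positive multiple of a principal submatrix of the policy-versus-policy table.
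The argument needs only that every Markov policy draws against itself, and this condition is also necessary.
We then give short proofs of their other two theorems, including the polynomial-time $O(n\sqrt{T|S|H})$ learning guarantee.
The only outside results we use are the minimax theorem and polynomial-time linear programming.
\end{abstract}

\section{Introduction}

A newcomer to a competition may be unable to tell good outcomes from bad ones, and yet see every move of an expert rival.
If the rules favor neither side, those moves are information enough.
\citet{fkt} made this precise for symmetric zero-sum matrix games with $n$ actions.
Over $T$ rounds, their \emph{copycat strategy} keeps the expected magnitude of the total payoff at $O(n\sqrt T)$ without observing any payoff.

\citet{ablin} extended the result to Markov games with unknown transitions.
There, symmetry can be required of the values of Markov policies (MSG), of the values of history-dependent policies (HSG), or of the payoff matrix at each state (SSG).
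They showed that the first two classes reduce to the third, and hence that one learner handles all three.
The difficult step is the passage from MSG to SSG, where a hypothesis about whole episodes must yield a conclusion about single states.

Can the symmetry of a single state be read off directly from the symmetry of the game?
Let both players act uniformly at random everywhere except at one state $s$.
What remains is an $n\times n$ matrix game, and our proof rests on the following observation.
\begin{center}
\textbf{\textit{This small game inherits the symmetry of the whole game,\\
and up to scale it is the payoff matrix that we need at $s$.}}
\end{center}
The observation applies to every state in the same way, so no induction on the horizon is required.

\subsection{Related work}

\textbf{Symmetric Markov games.}
The model, the three symmetry classes and the three theorems reproved here are due to \citet{ablin}, and theirs are the only earlier proofs we know.
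Their reduction, Expected Payoff Redistribution (EPR), moves the payoff of a reference action pair backward through the game.
Their Appendix~D already tests policies that are uniform outside one state of the last layer.
Our change is to use uniform play as the reference as well, which makes the contribution of every other state vanish.
Section~\ref{sec:hsg} uses the idea of their Lemma~4, that a history containing a disagreement can be made unreachable by swapping policies.

\textbf{Reward shaping.}
The transformation we apply is the potential-based shaping of \citet{ng}.
When the potential is a value function, the shaped payoff is the advantage function, and the telescoping sum below is the performance difference lemma \citep{kakade}.
In single-agent problems, \citet{skalse} use the advantage function of a fixed policy as a canonical form for rewards modulo shaping.
We prove what we need of these facts.

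\textbf{Copycat strategies and approachability.}
Our learner runs the strategy of \citet{fkt} separately at each state, as in Appendix~F of \citet{ablin}.
The squared-norm analysis used there goes back to \citet{blackwell}.
The main text of \citet{ablin} takes another route, through online gradient descent.
Both routes bound realized returns, and their Appendix~E passes to policy values by a martingale estimate.
We merge the squared-norm and martingale estimates into one inequality.

\section{Preliminaries}

\subsection{Markov games}

A zero-sum Markov game $(S,A,H,P,u)$ has a finite state set $S=S_1\sqcup\dots\sqcup S_H$ with $S_1=\{s_1\}$, and a common action set $A=\{1,\dots,n\}$.
At step $h$, in state $s_h\in S_h$, players 1 and 2 independently draw actions $a_h$ and $b_h$.
Player 2 pays player 1 the amount $u(s_h,a_h,b_h)\in[-1,1]$.
If $h<H$, the next state is drawn from $P(\cdot\mid s_h,a_h,b_h)\in\Delta(S_{h+1})$.

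A policy maps each history $(s_1,a_1,b_1,\dots,s_h)$ to a distribution in $\Delta(A)$.
It is \emph{Markov} if it depends only on $s_h$.
A history always lists player 1's action first, whichever player is reading it.
Let $\sigma$ be the policy that always plays uniformly, and let $d(s)$ be the probability that the pair $(\sigma,\sigma)$ visits $s$.
As in \citet{ablin}, states that no pair of policies can reach are discarded.
Since $\sigma$ has full support, $d(s)>0$ for every $s$.

Any array $w\in\R^{S\times A\times A}$ can serve as a payoff function, with values
\[
V_w^{\pi^1,\pi^2}=\E^{\pi^1,\pi^2}\Big[\sum_{h=1}^H w(s_h,a_h,b_h)\Big]
\]
from the initial state. We omit the subscript when $w=u$.
Two arrays are \emph{value-equivalent} if their values agree for all pairs of policies, including history-dependent ones.
We write $w(s)$ for the matrix $w(s,\cdot,\cdot)$, and call $w$ \emph{skew} if $w(s)^\top=-w(s)$ for all $s$.
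Inner products and norms of arrays are Euclidean.
For $f:S\to\R$, let $Pf(s,a,b)=\sum_{s'}P(s'\mid s,a,b)f(s')$, with $Pf=0$ on the last layer $S_H$.

\subsection{Symmetric matrix games}
\label{sec:minimax}

The minimax theorem \citep{vn} states that $\min_x\max_y x^\top Wy=\max_y\min_x x^\top Wy$ for every real $n\times n$ matrix $W$, where $x$ and $y$ range over $\Delta(A)$.
If $W^\top=-W$, the choice $x=y$ shows that the right side is at most $0$.
Hence some $x\in\Delta(A)$ satisfies $x^\top W\le0$ in every coordinate.
For rational $W$, linear programming finds such an $x$ in polynomial time \citep{khachiyan}.

\section{Problem definition and main results}

The learner is player 1. It observes the states and both players' actions over $T$ episodes, but knows neither $P$ nor $u$ and never sees a payoff.
Before episode $t$ it selects a Markov policy $\pi_t^1$.
The opponent, who may know the game and the entire past, selects an arbitrary policy $\pi_t^2$.
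The learner wants $\E|\sum_{t=1}^T V^{\pi_t^1,\pi_t^2}|$ to grow sublinearly in $T$.
The three symmetry classes of \citet{ablin} are as follows.

\begin{assumption}[MSG]
$V^{\pi^1,\pi^2}=-V^{\pi^2,\pi^1}$ for all Markov policies $\pi^1,\pi^2$.
\end{assumption}

\begin{assumption}[HSG]
$V^{\pi^1,\pi^2}=-V^{\pi^2,\pi^1}$ for all policies $\pi^1,\pi^2$.
\end{assumption}

\begin{assumption}[SSG]
The payoff function is skew.
\end{assumption}

Our reduction uses only a common consequence of the three.

\begin{assumption}[Self-play is a draw]
\label{as:draw}
$V^{\pi,\pi}=0$ for every Markov policy $\pi$.
\end{assumption}

For an MSG or HSG, this follows by setting $\pi^1=\pi^2$.
For an SSG, the expected payoff of self-play at any state $s$ is $\pi(s)^\top u(s)\pi(s)=0$.

\subsection{Our results}

The following statements contain Theorems 1, 2 and 3 of \citet{ablin}, respectively.
We begin with the reduction.

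\begin{theorem}
\label{thm:msg}
Under Assumption~\ref{as:draw}, and in particular in every MSG, $u$ is value-equivalent to a skew payoff $\hat u$ with entries in $[-H,H]$.
It can be computed from $(P,u)$ in $O(|S|^2n^2)$ arithmetic operations, and it equals the output of recursive EPR.
\end{theorem}

Every SSG satisfies Assumption~\ref{as:draw}, and value-equivalence preserves it.
So this assumption describes exactly the games that are value-equivalent to an SSG.
History-dependent symmetry restricts $\hat u$ further.

\begin{theorem}
\label{thm:hsg}
In an HSG, $\hat u(s)=0$ at every state $s$ that can be reached after the players have chosen different actions.
Thus the game is value-equivalent to an SSG that stops as soon as the payoff of the first disagreement is paid.
\end{theorem}

Finally, one learner serves all of these games.

\begin{theorem}
\label{thm:ssg}
Algorithm~\ref{alg} runs in time $\mathrm{poly}(|S|,n,T)$.
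In every SSG and against every opponent, it guarantees
\[
\E\Big|\sum_{t=1}^T V^{\pi_t^1,\pi_t^2}\Big|\le n\sqrt{2T|S|H}.
\]
Under Assumption~\ref{as:draw}, and in particular in every MSG and HSG, it guarantees $H$ times this bound.
\end{theorem}

The factor $H$ in the last sentence comes from the size of $\hat u$.
It is the same inflation that \citet{ablin} record in the footnote to their Theorem~1.

\textbf{Significance of results.}
The earlier proof of Theorem~\ref{thm:msg} takes three lemmas and a backward induction.
Its main lemma compares four policies to show that EPR makes the last layer skew.
It then needs a second computation to show that deleting that layer leaves an MSG.
Here no layer is deleted, so there is no invariant to maintain, and identity~\eqref{eq:key} replaces both computations and the induction.
The learning guarantee then follows from the single inequality~\eqref{eq:drift}, with no regret theorem, projection or learning rate.

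\section{Copycat strategy in MSG}
\label{sec:msg}

This section proves Theorem~\ref{thm:msg}.
The transformation is used only in the analysis, and the learner never computes it.

\subsection{Reducing MSG to SSG}

Let $\Phi(s)$ be the expected payoff from state $s$ onward when both players follow $\sigma$, and define
\begin{equation}
\label{eq:shape}
\hat u(s,a,b)=u(s,a,b)+P\Phi(s,a,b)-\Phi(s).
\end{equation}
Conditioning on the first step shows that $\Phi(s)$ is the average of $(u+P\Phi)(s,a,b)$ over all $(a,b)$.
So \emph{the entries of each matrix $\hat u(s)$ average to zero}.

\begin{proof}[Proof that $\hat u$ is value-equivalent to $u$ and skew]
Under any pair of policies, $\E[P\Phi(s_h,a_h,b_h)]=\E[\Phi(s_{h+1})]$ for $h<H$.
The added terms in \eqref{eq:shape} therefore telescope, and $V_{\hat u}^{\pi^1,\pi^2}=V^{\pi^1,\pi^2}-\Phi(s_1)$.
Since $\Phi(s_1)=V^{\sigma,\sigma}=0$, the two payoffs are value-equivalent.

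Fix a state $s$.
For $x\in\Delta(A)$, let $\sigma_x$ be the Markov policy that plays $x$ at $s$ and is uniform elsewhere.
The pair $(\sigma_x,\sigma_y)$ reaches $s$ with probability $d(s)$.
At every other state both actions are uniform, so $\hat u$ contributes zero in expectation.
Hence
\begin{equation}
\label{eq:key}
V^{\sigma_x,\sigma_y}=V_{\hat u}^{\sigma_x,\sigma_y}=d(s)\,x^\top\hat u(s)\,y .
\end{equation}
In an MSG the left side changes sign when $x$ and $y$ are swapped.
Since $d(s)>0$, the matrix $\hat u(s)$ is skew-symmetric.

Under Assumption~\ref{as:draw} alone, setting $y=x$ gives $x^\top\hat u(s)x=0$ for all $x\in\Delta(A)$.
Point masses show that the diagonal vanishes, and then $x$ uniform on $\{a,b\}$ gives $\hat u(s,a,b)+\hat u(s,b,a)=0$.
\end{proof}

\subsection{Size, cost and agreement with EPR}

It remains to check the side claims of Theorem~\ref{thm:msg}.
Each entry of $q=u+P\Phi$ is an expected sum of at most $H$ payoffs, so it lies in $[-H,H]$.
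Because $\hat u(s)$ is skew-symmetric and differs from $q(s)$ by a constant, it equals $\frac12(q(s)-q(s)^\top)$.
Its entries therefore lie in $[-H,H]$ too.
Computing $q$ and its averages $\Phi$, starting from the last layer, takes $O(|S|^2n^2)$ operations.

The agreement with EPR is not used later; we verify it to recover the original statement in full.
Given a current payoff $w$, EPR on round $h$ replaces it by $w+Pg-g$, where $g(s)=w(s,1,1)$ on $S_{h+1}$ and $g=0$ elsewhere.
This zeroes the $(1,1)$ entries on $S_{h+1}$ and leaves later layers unchanged.
Applying it for $h=H-1,\dots,1$ thus outputs $u+Pf-f$ for some $f$ with
\[
f(s_1)=0,\qquad f(s)=u(s,1,1)+Pf(s,1,1)\quad\text{for } s\ne s_1 .
\]
These equations determine $f$, from the last layer backward.
The function $\Phi$ satisfies them, because $\Phi(s_1)=0$ and $\hat u(s,1,1)=0$.
So $f=\Phi$ and the output is $\hat u$. \qed

\section{Copycat strategy in SSG}
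\label{sec:ssg}

We turn to Theorem~\ref{thm:ssg}.
At each state, the learner records how much more often $(a,b)$ has been played than $(b,a)$, and plays against this imbalance.
Let $e_{s,a,b}$ denote the standard basis of $\R^{S\times A\times A}$.

\begin{algorithm}[h]
\caption{The copycat strategy of \citet{fkt}, run at every state}
\label{alg}
\begin{algorithmic}[1]
\STATE $D_0\gets0\in\R^{S\times A\times A}$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE For each $s$, choose $\pi_t^1(s)\in\Delta(A)$ with $\pi_t^1(s)^\top D_{t-1}(s)\le0$ in every coordinate.
\STATE Play $\pi_t^1$ and observe $(s_h,a_h,b_h)_{h=1}^H$.
\STATE $D_t\gets D_{t-1}+\xi_t$, where $\xi_t=\frac12\sum_{h=1}^H(e_{s_h,a_h,b_h}-e_{s_h,b_h,a_h})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $2D_t$ is skew and has integer entries in $[-T,T]$.
By Section~\ref{sec:minimax}, the choice in line~3 exists and the algorithm runs in time $\mathrm{poly}(|S|,n,T)$.

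\begin{proof}[Proof of Theorem~\ref{thm:ssg}]
Let $\E_t$ denote expectation given everything up to and including the choice of $\pi_t^1$ and $\pi_t^2$.
Put $m_t=\E_t\xi_t$ and $M_t=m_1+\dots+m_t$.
For any skew $w$ fixed before episode $t$, we have $\ip{w}{\xi_t}=\sum_h w(s_h,a_h,b_h)$, and so
\begin{equation}
\label{eq:pair}
\ip{w}{m_t}=V_w^{\pi_t^1,\pi_t^2}.
\end{equation}
For $w=D_{t-1}$ this value is at most $0$, since line~3 makes the expected payoff of each step nonpositive against every action of the opponent.
Also $\|\xi_t\|^2\le H/2$, since the $H$ visited states are distinct.
As $\xi_t-m_t$ has conditional mean zero, the potential $\Psi_t=\|D_t\|^2+\|D_t-M_t\|^2$, which starts at $\Psi_0=0$, satisfies
\begin{equation}
\label{eq:drift}
\E_t\Psi_t-\Psi_{t-1}
=2\ip{D_{t-1}}{m_t}+2\,\E_t\|\xi_t\|^2-\|m_t\|^2\le H .
\end{equation}
Hence $\E\|M_T\|^2\le2\,\E\Psi_T\le2HT$.
If $w$ is skew and value-equivalent to $u$, then \eqref{eq:pair} and Cauchy--Schwarz give
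\[
\E\Big|\sum_{t=1}^T V^{\pi_t^1,\pi_t^2}\Big|=\E\,|\ip{w}{M_T}|\le\|w\|\sqrt{2HT}.
\]
In an SSG take $w=u$, whose norm is at most $n\sqrt{|S|}$.
Under Assumption~\ref{as:draw} take $w=\hat u$, whose norm is at most $Hn\sqrt{|S|}$.
\end{proof}

\section{Copycat strategy in HSG}
\label{sec:hsg}

Theorem~\ref{thm:ssg} already covers learning in an HSG.
For the structural claim we again vary the actions at one point only, this time a history.

\begin{proof}[Proof of Theorem~\ref{thm:hsg}]
Let $z$ be a history that ends at $s$, contains a disagreement, and has positive probability under some pair of policies.
Let $\pi_a^i$ be the deterministic policy that plays player $i$'s recorded action at each proper prefix of $z$, plays $a$ at $z$, and plays $1$ at all other histories.
The pair $(\pi_a^1,\pi_b^2)$ reaches $z$ with some probability $p>0$.
After the step at $z$, it collects only the payoffs $\hat u(\cdot,1,1)=0$.
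By Theorem~\ref{thm:msg},
\[
V^{\pi_a^1,\pi_b^2}=c+p\,\hat u(s,a,b),
\]
where $c$ and $p$ do not depend on $(a,b)$.
The swapped pair $(\pi_b^2,\pi_a^1)$ never reaches $z$, because it would play the disagreeing actions in the opposite order.
Its value is therefore independent of $(a,b)$, and by the HSG assumption so is $\hat u(s,a,b)$.
A constant skew-symmetric matrix is zero.
Thus every payoff $\hat u$ after the first disagreement vanishes almost surely, and stopping there changes no value.
\end{proof}

\section{Limitations}

The new argument is that of Section~\ref{sec:msg}.
Sections~\ref{sec:ssg} and~\ref{sec:hsg} shorten the earlier arguments credited in the introduction, and the learning algorithm is not new.
We do not revisit the separate propositions of \citet{ablin} on lower bounds and approximate symmetry.
Nor do we claim that the extra factor $H$ is necessary for learning in an MSG or HSG.

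We have kept the finite horizon, although the reduction does not depend on it.
In a finite game with discount factor $\gamma\in(0,1)$ in which every stationary policy draws against itself, put $\hat u=u+\gamma P\Phi-\Phi$.
The added terms telescope as before, and \eqref{eq:key} holds with $d(s)$ replaced by the expected discounted number of visits to $s$.
This number may depend on $x$ and $y$, but it is positive because play is uniform until the first visit, and the case $y=x$ uses nothing more.
This gives the discounted reduction that \citet{ablin} mention without proof.
We prove no learning bound in that model.

\end{document}
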